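# On the Best Order for Collecting Curvature Information in Generating Set Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generating set search method of Frimannslund and Steihaug assembles an approximate Hessian while it moves, obtaining one element from each selected pair of consecutive search directions. We determine how accurate this matrix can be made. Suppose that the Hessian is $L$-Lipschitz, that the $n$ orthogonal directions stay fixed during assembly, and that the step lengths start at $h$ and never exceed it. The known error bound is then of order $n^{5/2}Lh$. We show that a cyclic order of the pairs gives $O(n^{3/2}\log n)\,Lh$. For large $n$, no deterministic method that samples consecutive pairs improves on this by more than a constant factor, even with adaptive orders, repeated samples and an arbitrary estimator. Taking the cyclic sweeps in a random sequence typically raises the worst-case error to order $n^2Lh$. The lower bound rests on a trace norm inequality for matrices that are built up in sparse steps.**

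***Keywords*—Generating Set Search, Derivative-Free Optimization, Hessian approximation, Lower bounds, Trace norm.**

## I. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where only values of $f$ are available. Generating set search (GSS) methods try steps along a finite set of directions and accept those that give sufficient decrease. Curvature information helps such methods to follow narrow valleys and to leave saddle points, but a finite difference Hessian interrupts the search for about $n^2/2$ evaluations.

Frimannslund and Steihaug [5], [6] avoid the interruption. Two consecutive trials along orthogonal directions supply three corners of a rectangle, so one more evaluation gives a mixed second difference. These differences are collected in a matrix $C$, whose eigenvectors become the next search directions. Second-order convergence of methods of this kind is studied in [1], [7].

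The elements of $C$ are measured at different places. If the Hessian is $L$-Lipschitz and the sampled points have diameter $\eta$, then [6, Lemma 2] gives

$$\|C-\nabla^2f(x)\|\le nL\eta \tag{1}$$

at every sampled point $x$. Filling a dense matrix takes on the order of $n$ sweeps through the directions. With steps of length $h$, a sweep can move the iterate by $\sqrt n\,h$, so the right-hand side of (1) can be of order $n^{5/2}Lh$. A stencil kept at one base point has error $O(nLh)$ [4, Lemma 3.3]; see also [8]. The bound (1) does not depend on the order in which the pairs are taken, and we know of no sharper bound for a moving base point. According to [6], orderings are also discussed in the thesis [11], which we have not seen.

In this paper we find the best worst-case error up to a constant factor. We consider deterministic methods that sample consecutive pairs of fixed directions, with step lengths that start at $h$ and are capped by $h$. The results are listed in Table I.

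| Way of collecting the elements | Worst-case error divided by $Lh$ | Source |
|---|---|---|
| Any order, $n$ sweeps | $O(n^{5/2})$ | (1) |
| Any order, $n$ sweeps | $O(n^2)$ | Theorem 2 |
| Cyclic order | $O(n^{3/2}\log n)$ | Theorem 2 |
| **Any order, number of sweeps and estimator** | $\Omega(n^{3/2}\log n)$ | Theorem 8 |
| Cyclic sweeps in a typical sequence | $\Omega(n^2)$ | Theorem 10 |
| A rule that uses nonconsecutive pairs | $O(n^{3/2})$ | Proposition 11 |

Table I. ERROR OF THE CURVATURE MATRIX IN THE SPECTRAL NORM.

The main difficulty is the logarithm in the lower bound. By duality it reduces to a statement about matrices. Suppose that the $N\times N$ all-ones matrix is built from zero, changing a bounded number of entries in each row and column at a time. Then the trace norms of the intermediate matrices sum to $\Omega(N^2\log N)$.

This statement has classical relatives. The logarithm for triangular truncation is due to Kwapień and Pełczyński [9]. Olevskii [13] proved logarithmic growth of the Lebesgue functions of uniformly bounded orthonormal systems, Bochkarev [2] proved it for their averages, and Kwapień and Szarek [10] treated biorthogonal systems. Bochkarev's theorem covers the case where each step fills in one symbol of the table of an abelian group. We need steps that may be noncommuting, nonorthogonal and unbounded. Our proof uses the convex program of Xu, Caramanis and Sanghavi [14], together with the idea of rank-sparsity incoherence from [3].

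Section II defines the methods, and Section III analyzes the cyclic order. Section IV proves the matrix inequality, which Section V turns into the lower bound. Other ways of collecting the elements are treated in Section VI, and Section VII concludes.

## II. Collecting curvature information in sweeps

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\mathcal F_L$ be the set of twice continuously differentiable functions on $\mathbb R^n$ that satisfy

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|\quad\text{for all }x,x'.$$

We study the period between two rotations of the search directions. After an orthogonal change of variables, the directions are $\pm e_1,\dots,\pm e_n$. Fix $L,h>0$ and a forcing function $\rho\ge0$. The framework is shown in Figure 1.

> Set $x\leftarrow z_0$ and $\delta_1=\dots=\delta_n=h$. For $t=1,2,\dots$ perform *sweep* $t$:
>
> 1. Take each of the $2n$ directions $q=\pm e_i$ once, in any order.
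>    - If $f(x+\delta_iq)<f(x)-\rho(\delta_i)$, set $x\leftarrow x+\delta_iq$.
>    - If the preceding direction in this sweep was $\pm e_j$ with $j\ne i$, optionally *sample the pair* $\{i,j\}$.
> 2. Set $z_t=x$. Optionally evaluate $f(z_{t-1}\pm\delta_ie_i)$ for any indices $i$.
> 3. Update the step lengths within $(0,h]$. Reduce $\delta_i$ only if both $e_i$ and $-e_i$ failed in this sweep.
> 4. Optionally stop, set $m=t$, and return a matrix $C$.

Figure 1. Framework for a sweep method.

The base point of the earlier trial and the two trial points are corners of a rectangle with sides parallel to $e_i$ and $e_j$. To sample the pair is to evaluate $f$ at the fourth corner, as in [6, Table I]. Step 3 allows either a common step length or individual ones.

A *sweep method* is an instance of Figure 1 that always stops and whose choices, including $C$, are deterministic functions of the values seen so far.

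A sweep method is *standard* if it forms $C$ as in the dense case of [6]. Each pair is sampled once, $C_{ij}=C_{ji}$ is the mixed difference quotient on its rectangle, and $C_{ii}$ is a central second difference quotient from step 2. Thus $C_{ij}$ is a weighted average of $\partial_i\partial_jf$ over a rectangle or a segment. We write $\tau_{ij}$ for the sweep in which it is computed.

Call a matrix, or a set of positions in a matrix, *$D$-sparse* if it has at most $D$ nonzero entries, or positions, in each row and each column. Each index is tried twice in a sweep, and each trial has at most two neighbors. The pairs sampled in one sweep therefore form a 4-sparse set.

Let $\ell_t$ be the largest distance from $z_{t-1}$ to a point evaluated in sweep $t$. Such a point differs from $z_{t-1}$ by at most $h$ in every coordinate, so

$$\|z_t-z_{t-1}\|\le\ell_t\le\sqrt n\,h. \tag{2}$$

## III. The cyclic order

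Let $\circ$ denote the entrywise product, and let

$$\gamma(M)=\max_{\|A\|\le1}\|M\circ A\|$$

be the Schur multiplier norm. For a standard method, let $M_t$ be the 0-1 matrix with ones where $\tau_{ij}\le t$.

*Lemma 1:* For a standard method and $f\in\mathcal F_L$,

$$\|C-\nabla^2f(z_m)\|\le L\sum_{t=1}^m\big(5+\gamma(M_t)\big)\ell_t.$$

*Proof.* Put $A_t=\nabla^2f(z_t)$ and $\tilde C_{ij}=(A_{\tau_{ij}-1})_{ij}$. Telescoping each entry gives

$$A_m-\tilde C=\sum_{t=1}^mM_t\circ(A_t-A_{t-1}), \tag{3}$$

and $\|A_t-A_{t-1}\|\le L\ell_t$. The entries of $C-\tilde C$ with $\tau_{ij}=t$ form a 5-sparse matrix and are at most $L\ell_t$ in absolute value. That matrix has norm at most $5L\ell_t$. Summing over $t$ proves the claim. □

The *cyclic order* is the round-robin schedule that samples, in sweep $t=1,\dots,n$, the pairs with

$$i+j\equiv t\pmod n,\qquad i\neq j.$$

These pairs are disjoint, so the directions can be listed with each pair adjacent.

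*Theorem 2:* Let $f\in\mathcal F_L$. Every standard method has error at most $(5+\sqrt n)\,m\sqrt n\,Lh$. With the cyclic order,

$$\|C-\nabla^2f(z_n)\|\le(8+\ln n)\,L\sum_{t=1}^n\ell_t\le(8+\ln n)\,n^{3/2}Lh. \tag{4}$$

*Proof.* The first claim follows from Lemma 1, (2) and $\|M_t\circ A\|\le\|A\|_F\le\sqrt n\,\|A\|$.

For the second, let $\omega=\exp(2\pi\sqrt{-1}/n)$ and define

$$(\tilde M_t)_{ij}=\sum_{l=0}^{n-1}b_l\,\omega^{l(i+j)},\qquad b_l=\frac1n\sum_{k=1}^t\omega^{-lk}.$$

This is a 0-1 matrix that agrees with $M_t$ off the diagonal, so $\gamma(M_t-\tilde M_t)\le1$. With the unitary matrix $U=\operatorname{diag}(\omega,\dots,\omega^n)$ we have $\tilde M_t\circ A=\sum_lb_lU^lAU^l$. Moreover $|b_0|\le1$, and for $l\ge1$,

$$|b_l|\le\frac1{n\sin(\pi l/n)}\le\frac1{2\min(l,n-l)}.$$

Hence $\gamma(M_t)\le1+\sum_l|b_l|\le3+\ln n$. Lemma 1 and (2) give (4). □

When the search makes steady progress, so that $\sum_t\ell_t=O(\eta)$, the cyclic order thus replaces the factor $n$ in (1) by $O(\log n)$.

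## IV. A trace norm inequality

All matrices in this section are real and of size $N\times N$, and $J$ is the all-ones matrix. We write $\|S\|_*$ for the sum of the singular values of $S$, and

$$\langle S,Z\rangle=\sum_{i,j}S_{ij}Z_{ij},\qquad |S|_1=\sum_{i,j}|S_{ij}|,\qquad\|S\|_c=\sum_j\|Se_j\|.$$

The trace norm $\|\cdot\|_*$ is dual to the spectral norm.

For each $S$ and $\lambda>0$, fix a minimizer $(X,Y)$ of the program

$$\Phi(\lambda)=\min_{X+Y=S}\ \|X\|_*+\lambda\|Y\|_c \tag{5}$$

from [14], and put $\nu(S,\lambda)=\|Y\|_c$. The next lemma shows that varying $\lambda$ divides the trace norm of $S$ among different scales. We then show that sparse steps force a contribution at every scale.

*Lemma 3:*

(a) The orthogonal projector $P$ onto the row space of $X$ satisfies $\|Pe_j\|\le\lambda$ for all $j$.

(b) If $\lambda_1>\dots>\lambda_{T+1}>0$, then

$$\sum_{k=1}^T(\lambda_k-\lambda_{k+1})\,\nu(S,\lambda_k)\le\|S\|_*.$$

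*Proof.* By optimality, some $Z$ is a subgradient both of $\|\cdot\|_*$ at $X$ and of $\lambda\|\cdot\|_c$ at $Y$. Thus

$$\|Z\|\le1,\qquad\langle X,Z\rangle=\|X\|_*,\qquad\|Ze_j\|\le\lambda\ \text{ for all }j.$$

Let $X=\sum_l\sigma_lu_lv_l^T$ be a singular value decomposition with all $\sigma_l>0$. The first two properties force $u_l^TZv_l=1$, and hence $Z^Tu_l=v_l$. Therefore

$$\|Pe_j\|^2=\sum_l(v_l^Te_j)^2=\sum_l(u_l^TZe_j)^2\le\lambda^2,$$

which is (a).

Using the minimizer for $\lambda_k$ in the program for $\lambda_{k+1}$ gives

$$(\lambda_k-\lambda_{k+1})\,\nu(S,\lambda_k)\le\Phi(\lambda_k)-\Phi(\lambda_{k+1}).$$

Since $0\le\Phi\le\|S\|_*$, summation gives (b). □

*Lemma 4:* Let $d\ge1$ and $\lambda=(6d)^{-1/2}$. If $S'-S$ is $d$-sparse, then

$$|S'-S|_1\le3\sqrt d\,\big(\nu(S,\lambda)+\nu(S'^T,\lambda)\big).$$

*Proof.* Apply (5) to $S$ and to $S'^T$, and transpose the second decomposition. This gives

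$$S=X+Y,\quad X=XP,\qquad S'=X'+Y',\quad X'=P'X'.$$

The column norms of $Y$ sum to $\nu(S,\lambda)$, and the row norms of $Y'$ sum to $\nu(S'^T,\lambda)$. By Lemma 3(a), the orthogonal projectors $P$ and $P'$ have columns of norm at most $\lambda$. Since $P_{ij}=(Pe_i)^T(Pe_j)$, and likewise for $P'$, their entries are at most $\lambda^2$ in absolute value.

Let $Z$ be the entrywise sign of $S'-S$, with $\operatorname{sign}0=0$. It is $d$-sparse, so $\|Z\|\le d$. Put

$$W=(I-P')Z(I-P).$$

The entries of $P'Z$ and $ZP$ are at most $d\lambda^2=1/6$ in absolute value. So are those of $P'ZP$, since $|(P'ZP)_{ij}|\le\|P'e_i\|\,\|Z\|\,\|Pe_j\|$. Hence $|W_{ij}-Z_{ij}|\le1/2$ for all $i,j$, and

$$\langle S'-S,W\rangle\ge\tfrac12|S'-S|_1. \tag{6}$$

On the other hand, $\langle X,W\rangle=\langle X',W\rangle=0$. The columns of $W$ satisfy

$$\|We_j\|\le\|Ze_j\|+\|Z\|\,\|Pe_j\|\le\sqrt d+d\lambda\le\tfrac32\sqrt d,$$

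and its rows satisfy the same bound. Consequently

$$\langle S'-S,W\rangle=\langle Y'-Y,W\rangle\le\tfrac32\sqrt d\,\big(\nu(S,\lambda)+\nu(S'^T,\lambda)\big).$$

Comparison with (6) completes the proof. □

*Theorem 5:* Let $D\ge1$, and let $S_0=0,S_1,\dots,S_m$ be matrices such that every $S_t-S_{t-1}$ is $D$-sparse. Then for every integer $T\ge0$,

$$\sum_{t=1}^{m-1}\|S_t\|_*+T\|S_m\|_*\ \ge\ \frac{|S_m|_1}{30D}\ln\Big(1+\frac T2\Big). \tag{7}$$

In particular, if $S_m=J$, then

$$\sum_{t=1}^{m-1}\|S_t\|_*>\frac{N^2}{30D}\ln\frac N{164D}. \tag{8}$$

*Proof.* Put $S_t=0$ for $t<0$ and $S_t=S_m$ for $t>m$, and let $\lambda_k=(6Dk)^{-1/2}$. For $1\le k\le T$,

$$kS_m=\sum_{t=1}^{m+k-1}(S_t-S_{t-k}),$$

and each term is $Dk$-sparse. Since $\nu(0,\lambda)=0$, Lemma 4 gives

$$\frac{k\,|S_m|_1}{3\sqrt{Dk}}\le\sum_{t=1}^{m+T-1}\big(\nu(S_t,\lambda_k)+\nu(S_t^T,\lambda_k)\big).$$

Multiply by $\lambda_k-\lambda_{k+1}$ and note that

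$$\frac{k(\lambda_k-\lambda_{k+1})}{3\sqrt{Dk}}=\frac{1-\sqrt{k/(k+1)}}{3\sqrt6\,D}\ge\frac1{15D(k+1)}.$$

Summing over $k$ and applying Lemma 3(b) to each $S_t$ and $S_t^T$, we obtain

$$\frac{|S_m|_1}{15D}\sum_{k=1}^T\frac1{k+1}\le2\sum_{t=1}^{m+T-1}\|S_t\|_*.$$

The sum on the left is at least $\ln(1+T/2)$, which proves (7).

For (8), use $|J|_1=N^2$, $\|J\|_*=N$ and $T=\lfloor N/(30D)\rfloor$. Then (7) gives the lower bound $\frac{N^2}{30D}\big(\ln\frac N{60D}-1\big)$, and $60e<164$. □

For example, take any Latin square of order $N$, and let $S_t$ mark the cells that hold its first $t$ symbols. By (8), these matrices have average trace norm $\Omega(N\log N)$. The Fourier expansion in the proof of Theorem 2 shows that the cyclic square attains this order.

## V. The lower bound

We first use Theorem 5 to find a slowly changing matrix that becomes large, although each entry is zero whenever it is inspected.

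*Lemma 6:* Let $E_0,\dots,E_m$ be $D$-sparse sets of positions. There are $N\times N$ matrices $H_0,\dots,H_m$ such that $H_t$ vanishes on $E_t$, $\|H_t-H_{t-1}\|\le1$, and

$$\|H_m\|\ge\frac N{30D}\ln\frac N{164D}.$$

*Proof.* Let $V$ be the linear space of sequences $(H_t)$ in which each $H_t$ vanishes on $E_t$. Put

$$\Gamma=\sup\Big\{\langle J,H_m\rangle:\ (H_t)\in V,\ \max_t\|H_t-H_{t-1}\|\le1\Big\}.$$

Since $\langle J,H_m\rangle\le N\|H_m\|$, it suffices to show that $\Gamma$ exceeds the right-hand side of (8). We may assume that $\Gamma$ is finite.

On $V$, the quantity $\langle J,H_m\rangle$ is then a linear functional of the differences $H_t-H_{t-1}$. Its norm with respect to $\max_t\|H_t-H_{t-1}\|$ is $\Gamma$. By the Hahn–Banach theorem there are $S_1,\dots,S_m$ with $\sum_t\|S_t\|_*\le\Gamma$ and

$$\langle J,H_m\rangle=\sum_{t=1}^m\langle S_t,H_t-H_{t-1}\rangle\quad\text{on }V.$$

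With $S_0=0$ and $S_{m+1}=J$, this reads $\sum_{t=0}^m\langle S_{t+1}-S_t,H_t\rangle=0$. The entries of $H_t$ outside $E_t$ are arbitrary, so $S_{t+1}-S_t$ is supported on $E_t$. Now apply (8) to $S_0,\dots,S_{m+1}$. □

Next we realize such a sequence by a function. Let $H(s)$ be the piecewise linear interpolant with $H(t)=H_t$, extended as a constant for $s\le0$ and for $s\ge m$. Because $H$ is large, a cutoff at a fixed radius would create large third derivatives. We instead smooth with a variable radius, as is customary in extension theorems of Whitney type.

*Lemma 7:* There is an absolute constant $\kappa$ with the following property. If $\|H_t-H_{t-1}\|\le1$ for all $t$, then there is a smooth bounded matrix function $K(s,u,v)$ on $\mathbb R\times\mathbb R^N\times\mathbb R^N$ such that

(a) the Hessian of $g(s,u,v)=u^TK(s,u,v)\,v$ is $\kappa$-Lipschitz;

(b) if $\|u\|^2+\|v\|^2\le3$, then $K(s,u,v)$ is a weighted average of $H$ over $[s-1,s+1]$.

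*Proof.* Fix a smooth probability density $\varphi$ supported in $[-\frac12,\frac12]$. Define

$$k(s,r)=\int\varphi(\zeta)H(s+r\zeta)\,d\zeta,$$

and let $K=k(s,r)$ with $r=(1+\|u\|^2+\|v\|^2)^{1/2}$. Smoothness, boundedness and (b) are immediate.

The derivative $\dot H$ exists almost everywhere and has norm at most 1. Every partial derivative of $k$ of order $l\ge1$ has the form

$$\int r^{-l}\,\psi\Big(\frac{\zeta-s}r\Big)\dot H(\zeta)\,d\zeta,$$

where $\psi$ is smooth, compactly supported and independent of $H$ and $N$. For $l=1$ this holds with $\psi(\zeta)=\varphi(\zeta)$ or $\zeta\varphi(\zeta)$, and differentiation in $s$ or $r$ preserves the form. These derivatives therefore have norm $O(r^{1-l})$. Here and below the constants are absolute.

Now move $(s,u,v)$ along a line at unit speed, and denote derivatives along it by primes. Since $r^2$ is quadratic along the line,

$$|r'|\le1,\qquad0\le r''\le1/r,\qquad r'''=-3r'r''/r.$$

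The chain rule gives $\|K'\|=O(1)$, $\|K''\|=O(r^{-1})$ and $\|K'''\|=O(r^{-2})$. As $\|u\|,\|v\|\le r$, every term of

$$g'''=u^TK'''v+3\big(u'^TK''v+u^TK''v'\big)+6u'^TK'v'$$

is $O(1)$. By polarization, the third derivative of $g$ is bounded as a trilinear form. This proves (a). □

The main result now follows by a resisting oracle argument in the sense of [12].

*Theorem 8:* There are absolute constants $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$ and every sweep method. There are functions $f_+,f_-\in\mathcal F_L$ with compact level sets such that

(a) the method evaluates both functions at the same points, and at these points both agree with one affine function;

(b) $\nabla^2f_-(z_m)=-\nabla^2f_+(z_m)$, and

$$\lambda_{\min}\big(\nabla^2f_\pm(z_m)\big)\le-c\,Lh\,n^{3/2}\ln n.$$

Consequently, for at least one of the two functions,

$$\|C-\nabla^2f(z_m)\|\ge c\,Lh\,n^{3/2}\ln n. \tag{9}$$

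*Proof.* Translate so that $z_0=0$. Let $1\le N\le n/3$ and $p=n-2N$. Write $x=(u,v,y)$ with $u,v\in\mathbb R^N$ and $y\in\mathbb R^p$. Choose $\beta$ with $\beta h>\rho(h)$, and put

$$a=\sqrt p\,h,\qquad s=\frac1{ph}\sum_{i=1}^py_i,\qquad f_0(x)=-\beta\sum_{i=1}^py_i.$$

Run the method on $f_0$, and let it stop after $m$ sweeps. In each sweep exactly the $p$ positive $y$-directions succeed, so their step lengths remain $h$. All iterates have $u=v=0$, and $s$ increases from $t-1$ to $t$ during sweep $t$.

Consider a point evaluated in sweep $t$ with $u\ne0$ and $v\ne0$. It must be the fourth corner for a sampled pair consisting of a $u$-index $i$ and a $v$-index $j$. At this point

$$u=\pm\delta e_i,\quad v=\pm\delta'e_j,\quad\delta,\delta'\le h,\quad s\in[t-1,t]. \tag{10}$$

Let $G_t$ be the set of these positions $(i,j)$, with $G_t=\emptyset$ unless $1\le t\le m$. The sets

$$E_t=G_{t-1}\cup G_t\cup G_{t+1}\cup G_{t+2},\qquad0\le t\le m,$$

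are 16-sparse. Take $H_t$ from Lemma 6, and $K$ and $g$ from Lemma 7. Let $\Lambda$ exceed the norms of all evaluated points, and define

$$f_\pm(x)=f_0(x)\pm\frac{La^3}{2\kappa}\,g\Big(s,\frac ua,\frac va\Big)+\frac L{12}\sum_{i=1}^n\max(|x_i|-\Lambda,0)^3. \tag{11}$$

The linear map $x\mapsto(s,u/a,v/a)$ has norm $1/a$. Each of the last two terms of (11) therefore has an $L/2$-Lipschitz Hessian, and $f_\pm\in\mathcal F_L$. The middle term grows at most quadratically and the last grows cubically, so the level sets are compact.

The last term vanishes near every evaluated point. The middle term vanishes if $u=0$ or $v=0$. At a point (10) it is a multiple of $K_{ij}$, which by Lemma 7(b) is an average of $H_{ij}$ over part of $[t-2,t+1]$. The choice of the sets $E_t$ makes $H_{ij}$ zero on this interval. Hence $f_\pm=f_0$ at all evaluated points. Since the method is deterministic, its runs on the three functions coincide. This proves (a).

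At $z_m$ we have $u=v=0$ and $s=m$. With $K_m=K(m,0,0)$,

$$\nabla^2f_\pm(z_m)=\pm\frac{La}{2\kappa}\begin{bmatrix}0&K_m&0\\K_m^T&0&0\\0&0&0\end{bmatrix}.$$

For either sign the smallest eigenvalue is $-La\|K_m\|/(2\kappa)$. Lemma 7(b) gives $\|K_m\|\ge\|H_m\|-1$, and $p\ge n/3$. Therefore

$$\lambda_{\min}\big(\nabla^2f_\pm(z_m)\big)\le-\frac{Lh\sqrt{n/3}}{2\kappa}\Big(\frac N{480}\ln\frac N{2624}-1\Big). \tag{12}$$

Taking $N=\lfloor n/3\rfloor$ proves (b). The method returns the same $C$ for both functions, so the triangle inequality gives (9). □

When $m=O(n)$, the comparison point $z_m$ is immaterial. The sampled region then has diameter $O(n^{3/2}h)$, and the Hessian varies over its convex hull by only $O(n^{3/2}Lh)$. For large $n$, (9) holds at every point of this hull, with $c/2$ in place of $c$.

The construction also applies to partially separable functions with rotated search directions, the setting of [6, Section III].

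*Corollary 9:* Suppose that a Hessian sparsity pattern contains the diagonal and a full principal submatrix of order $b$, where $b$ exceeds an absolute constant. Then there is an orthonormal set of search directions for which every sweep method has error $\Omega(Lh\sqrt n\,b\log b)$ on some $f\in\mathcal F_L$ with this pattern.

*Proof.* Let $N=\lfloor b/3\rfloor$. Take $2N$ coordinate vectors belonging to the submatrix as the $u$- and $v$-directions, and let $e$ be one more such vector. For the $y$-directions, take an orthonormal basis of the orthogonal complement of the first $2N$ directions, chosen to have sum $\sqrt p\,e$.

Then $s$ is a multiple of $e^Tx$, so the middle term of (11) depends only on variables of the submatrix. Write the last term of (11) in the original coordinates, where its Hessian is diagonal. The functions $f_\pm$ have the required pattern, and (12) gives the bound. □

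## VI. Other ways of collecting the elements

### A. The same sweeps in another sequence

Let $\theta$ be a bijection from the residues modulo $n$ to $\{1,\dots,n\}$. Consider a standard method with $m=n$ and $\tau_{ij}=\theta(i+j)$ for $i\ne j$. It uses the sweeps of the cyclic order, rearranged. For most $\theta$, the general bound of Theorem 2 is attained up to a constant factor.

*Theorem 10:* For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $n$. For at least a fraction $1-\varepsilon$ of the bijections $\theta$, there is a cubic polynomial $f\in\mathcal F_L$, depending on $\theta$, with

$$\|C-\nabla^2f(z_n)\|\ge c_\varepsilon n^2Lh.$$

*Proof.* Choose $\theta$ uniformly at random. Put $\xi=\theta-(n+1)/2$ and $X_{ij}=\xi(i+j)$. Then

$$\operatorname{tr}X^4=\sum_{i,j,k,l}\xi(i+j)\,\xi(j+k)\,\xi(k+l)\,\xi(l+i).$$

At most $6n^3$ terms have two equal arguments, and each is at most $n^4$ in absolute value. The other terms have a common expectation $\mu$. Multiplying $\sum_k\xi(k)=0$ by $\xi(1)\xi(2)\xi(3)$ and taking expectations gives $(n-3)|\mu|\le3n^4$. Thus $\mathbb E\operatorname{tr}X^4=O(n^7)$. By Markov's inequality, $\operatorname{tr}X^4=O(n^7/\varepsilon)$ with probability at least $1-\varepsilon$. Fix such a $\theta$.

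Use the notation of the proof of Theorem 8 with $N=\lfloor n/3\rfloor$, and let $B$ be the $(u,v)$ block of $X$. Each row of $B$ consists of $N$ distinct numbers with integer differences, so $\|B\|_F^2\ge N^2(N^2-1)/12$. The singular values of $B$ are bounded by the corresponding ones of $X$. Hölder's inequality now gives

$$\|B\|_*\ge\frac{\|B\|_F^3}{(\operatorname{tr}X^4)^{1/2}}=\Omega(\sqrt\varepsilon\,n^{5/2}).$$

Choose $W$ with $\|W\|=1$ and $\langle B,W\rangle=\|B\|_*$, and set

$$f=f_0+\frac{La}3\Big(s-\frac{n+1}2\Big)u^TWv.$$

The linear functional $as$ has norm 1, and so does the Hessian of $u^TWv$. The product rule shows that $f\in\mathcal F_L$.

The added term vanishes when $u=0$ or $v=0$, so the same trials succeed as for $f_0$. Each rectangle for the $(u,v)$ block in sweep $t$ has a constant value of $s\in[t-1,t]$. This block of $C-\nabla^2f(z_n)$ therefore has entries

$$\frac{La}3\Big(B_{ij}-\alpha_{ij}-\frac{n-1}2\Big)W_{ij},\qquad0\le\alpha_{ij}\le1.$$

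Since $|W|_1\le N^2$ and $|\langle J,W\rangle|\le N$, the entries sum to at least $\frac{La}3(\|B\|_*-n^2)$. The norm of the block is at least this sum divided by $N$, and $a\ge h\sqrt{n/3}$. □

### B. Rectangles with a common side direction

The logarithm can be removed by leaving the framework of Figure 1. In sweep $t=1,\dots,n$, whenever $e_j$ with $j>t$ is tried from a point $x$, also evaluate $f$ at $x+he_t$ and $x+\delta_je_j+he_t$. This gives $C_{tj}=C_{jt}$ with two extra evaluations instead of one. Compute $C_{tt}$ in step 2 of the same sweep.

*Proposition 11:* For $f\in\mathcal F_L$, this rule gives $\|C-\nabla^2f(z_n)\|\le4n^{3/2}Lh$.

*Proof.* Here $\tau_{ij}=\min(i,j)$, so $M_t\circ A$ is $A$ with one principal submatrix set to zero. Thus $\gamma(M_t)\le2$, and (3) has norm at most $2n^{3/2}Lh$. All points used in sweep $t$ lie within $2\sqrt n\,h$ of $z_{t-1}$. Each entry of $C-\tilde C$ is therefore at most $2\sqrt n\,Lh$ in absolute value, and $\|C-\tilde C\|\le2n^{3/2}Lh$. □

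## VII. Discussion

Theorems 2 and 8 show that the best worst-case error of a sweep method on $\mathcal F_L$ is $\Theta(n^{3/2}\log n)\,Lh$. The estimator of Frimannslund and Steihaug attains it, without further evaluations, when the pairs are taken in cyclic order.

The same quantity governs the detection of negative curvature. By (4), if

$$\lambda_{\min}(\nabla^2f(z_n))<-2(8+\ln n)\,n^{3/2}Lh,$$

then with the cyclic order every eigenvector for the smallest eigenvalue of $C$ is a direction of negative curvature. By Theorem 8, a negative eigenvalue that is smaller in magnitude by only a constant factor can leave no trace in the sampled values.

The lower bound is asymptotic, and the constants in (12) give no information in the small dimensions where the dense method is normally used. The bound (4) holds for every $n$. For a randomized method, Theorem 8 applies to each fixed outcome of the random choices, but it does not bound the expected error on a function chosen in advance. We leave that case open, along with the case of directions that change during assembly.
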